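\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\F{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\hb{\widehat{\beta}}
\def\xs{x_\star}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\title[How an Epidemic Ends]{How an Epidemic with a Diffusive Transmission Rate Ends: Fade-Out, Overshoot and Late Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
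We ask how the epidemic ends in the SIR model of the case study of Federico and Ferrari, where the transmission rate is a mean-reverting diffusion whose trend can be lowered by a lockdown. We assume that herd immunity has not been reached at time zero, and that the lockdown intensity is at most a multiple of a positive power of the prevalence. We show that every optimal policy for their quadratic cost has the latter property. We then prove three asymptotic laws, governed by one positive constant. The probability that prevalence falls to $1/N$ before herd immunity is of order $(\log N)^{-2}$. The probability that the herd immunity threshold is overshot by at most $\eps$ is of order $\eps^2$. The last date at which prevalence reaches a sufficiently small given level has a tail of order $1/t$. In particular, prevalence decays exponentially along almost every path, but its mean does not: the expected percentage of recoveries after date $t$ is of exact order $1/t$.
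\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 92D30, 93E20, 60J60, 60F17.

\section{Introduction}

A policymaker who lifts a lockdown would like to know that the epidemic is over. In the classical \emph{Susceptible-Infected-Recovered} (SIR) model \cite{KMK} the matter is simple. The percentage of susceptible $S_t$ crosses the herd immunity threshold $\xs$ and overshoots it by a fixed amount, and the percentage of infected $I_t$ (the prevalence) decays exponentially. Federico and Ferrari \cite{FF} replace the constant transmission rate by a controlled diffusion. In their simulations of the optimal lockdown, the average effective reproduction number eventually stays below one, from which they infer an exponential decline of infections. However, random fluctuations can also interrupt an epidemic close to the threshold and revive it much later. In this paper we ask how likely this is, and whether an optimal lockdown rules it out.

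Several works consider SIR models with random rates. We refer to \cite{TBV} for the stability of the disease-free state under white noise; to \cite{AEL}, which gives algorithms for the extinction time and the final size of a finite population in a Markov environment; and to \cite{AL}, where heavy-tailed individual infectivities drive the system towards criticality. Closest to our question is \cite{HMSA}, which obtains the outbreak-size distribution of a large population in the two regimes of very slow and very fast noise. Fade-out probabilities have been studied for models with births and demographic noise \cite{BBR,PBDE}. On the control side, the regularity theory begun in \cite{FF} has been developed in \cite{FFR}. We are not aware of a result which identifies the behavior of the final-size law at the threshold, or the tail of the duration, for a closed SIR model with a diffusive transmission rate, even without control.

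Power laws caused by a random environment are well known for critical branching processes \cite{Kozlov,AGKV} and, in physics, under the name of temporal Griffiths phases \cite{VBLM}. In those works the parameters are placed at or near a critical value. Here the role of the parameter is played by $S_t$, which the epidemic itself moves through the critical value. The main task is to find how often it stalls there.

We work with the mean-reverting dynamics of \cite[Section 4]{FF} and assume $S_0>\xs$. We call a lockdown policy $\xi$ \emph{responsive} if $\xi_t\le\Gamma I_t^p$ for some $\Gamma,p>0$. It may depend on the whole past. Doing nothing is responsive, and so is every optimal policy for the quadratic cost of \cite{FF}, at any positive discount rate (Proposition \ref{prop:opt}). Let $v>0$ be the long-run variance of log-prevalence at the threshold, and let $\theta(x)$ be the multiple of $x-\xs$ defined in \eqref{eq:v}. Theorem \ref{thm:main} shows that for each responsive policy there is $\kappa\in(0,\infty)$ such that
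\begin{align*}
\P\big(I\text{ falls to }1/N\text{ while }S>\xs\big)&\sim\frac{\pi^2}{6}\,\frac{\kappa}{(\log N)^2},&&N\to\infty,\\
\P\big(\theta(S_\infty)\ge-\eps\big)&\sim\frac{\kappa}{2}\,\eps^2,&&\eps\downarrow0,\\
\P\big(I_s\ge\eta\text{ for some }s>t\big)&\sim\frac{2\kappa}{v}\,\frac1t,&&t\to\infty\text{ and then }\eta\downarrow0.
\end{align*}
A responsive planner can thus affect $\kappa$, but neither the exponents nor the ratios of the three constants. It also follows that $\int_t^\infty\E[I_s]\,\d s$ is of exact order $1/t$, however small the positive volatility is.

The proof has two parts. Without control, we combine the reversibility of the transmission rate with the known Hamiltonian structure of the SIR equations (see \cite{Nutku}). This turns the rare event of stalling at the threshold into a typical event for a time-reversed epidemic. We start the latter from zero prevalence by means of stationary overshoots, an idea borrowed from the theory of L\'evy and self-similar processes \cite{BS,DDK}. The required smoothing comes from the H\"ormander condition found in \cite{FF}. In the second part we add the control. The controlled and uncontrolled laws are equivalent, but this alone does not preserve the order of a vanishing probability. We therefore change measure separately on each dyadic scale of the approach to the threshold.

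Section \ref{sec:setting} describes the model and shows that optimal policies are responsive. Section \ref{sec:threshold} studies the epidemic near the threshold, Section \ref{sec:main} states and proves the main theorem, and Section \ref{sec:concl} concludes. Three auxiliary lemmas are proved in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Controlled SIR Model}

Let $(\Omega,\F,(\F_t)_t,\P)$ be any filtered probability space which satisfies the usual conditions and carries an $(\F_t)_t$-Brownian motion $W$. The set $\mathcal A$ of policies consists of the progressively measurable processes with values in $[0,1]$. Fix $\alpha,\vartheta,\sigma>0$ and $0<\hb<\gamma$, and put $\varsigma(z):=\sigma z(\gamma-z)$. For $\xi\in\mathcal A$, the state $Q=(S,I,\beta)$ solves
\begin{gather}
\d S_t=-\beta_tS_tI_t\,\d t,\qquad \d I_t=(\beta_tS_t-\alpha)I_t\,\d t,\label{eq:SI}\\
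\d\beta_t=\vartheta\big(\hb(1-\xi_t)-\beta_t\big)\d t+\varsigma(\beta_t)\,\d W_t.\label{eq:beta}
\end{gather}
This is the model of \cite[Section 4]{FF} with $L=1$. The initial point $q_0=(x_0,y_0,z_0)$ lies in
\[
\cO:=\{q=(x,y,z):\ x,y>0,\ x+y<1,\ 0<z<\gamma\},
\]
and $Q$ stays in $\cO$ (see \cite[Section 2.1 and Proposition A.3]{FF}). We write $\cL^\xi$ for the generator and $R:=1-S-I$. Both $S$ and $S+I$ decrease, and
\[
\int_0^\infty I_t\,\d t\le\frac1\alpha,\qquad -\alpha\le\frac{\d}{\d t}\log I_t\le\gamma .
\]
Since $I$ converges and is integrable, $I_t\to0$. The following is a \textbf{standing assumption}.

\begin{assumption}\label{ass}
The initial percentage of susceptible exceeds the herd immunity threshold: $x_0>\xs:=\alpha/\hb$.
\end{assumption}

Suppose that $\beta,\beta'$ solve \eqref{eq:beta} after a finite stopping time $\tau$, with $\beta_\tau\le\beta'_\tau$ and with policies $\xi\ge\xi'$. Then $\beta\le\beta'$ by the comparison theorem. Since the drift is affine,
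\begin{equation}\label{eq:comp}
\E[\beta'_{\tau+t}-\beta_{\tau+t}\,|\,\F_\tau]=e^{-\vartheta t}(\beta'_\tau-\beta_\tau)+\vartheta\hb\,\E\Big[\int_0^te^{-\vartheta(t-s)}(\xi-\xi')_{\tau+s}\,\d s\,\Big|\,\F_\tau\Big].
\end{equation}

We denote by $\beta^0$ a solution of \eqref{eq:beta} with $\xi\equiv0$. It is a recurrent diffusion on $(0,\gamma)$, reversible with respect to the probability density
\[
\mu(z)=\frac{\mathrm{const}}{\varsigma(z)^2}\exp\int_{\hb}^z\frac{2\vartheta(\hb-r)}{\varsigma(r)^2}\,\d r ,
\]
whose mean is $\hb$. On bounded time intervals its law has full support among the continuous paths in $(0,\gamma)$ with the given starting point. We set
\begin{equation}\label{eq:v}
\Sigma(z):=\Big(\frac{\xs\varsigma(z)}{\vartheta}\Big)^2,\qquad v:=\int_0^\gamma\Sigma(z)\mu(z)\,\d z,\qquad\theta(x):=\frac{2\hb}{v}(x-\xs).
\end{equation}
For $\ell,\eta>0$, the random variables of interest are
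\[
\tau_\ell:=\inf\{t\ge0:I_t\le e^{-\ell}\},\qquad m_\ell:=\ell\,\theta(S_{\tau_\ell}),\qquad D_\eta:=\sup\{t\ge0:I_t\ge\eta\},
\]
with $\sup\emptyset=0$. When $\ell=\log N$, $\tau_\ell$ is the first date at which only one person in $N$ is infected.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the parameters, on $q_0$, on the pair $(\Gamma,p)$ below and on a fixed test function. They do not depend on $\ell$, on stopping times, or on a variable starting point $q$.

\subsection{Responsive Policies and the Social Planner}

\begin{definition}
A policy $\xi\in\mathcal A$ is \emph{responsive} if there are $\Gamma>0$ and $p\in(0,1]$ such that $\xi_t\le\Gamma I_t^p$, $\d t\otimes\P$-a.e.
\end{definition}

The planner of \cite{FF} minimizes $\mathcal J(\xi):=\E\int_0^\infty e^{-\lambda t}\mathcal C(I_t,\xi_t)\,\d t$ over $\mathcal A$, where $\lambda>0$. The next result covers the cost $\mathcal C(y,\xi)=(y/\bar y)^2+\xi^2/2$ of their case study. It does not use any regularity of the value function.

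\begin{proposition}\label{prop:opt}
Let $\mathcal C$ be continuous on $[0,1]^2$ and Lipschitz in $y$, uniformly in $\xi$. Suppose that $\mathcal C(y,\xi)-\mathcal C(y,0)\ge k\xi^r$ for some $k>0$ and $r>1$. Then every minimizer of $\mathcal J$ is responsive.
\end{proposition}

\begin{proof}
Let $\xi$ be a minimizer and $p_0:=1\wedge\frac{\lambda}{2\gamma}$. For an integer $n\ge0$ and $\Gamma_0>0$, set
\[
B:=\{(t,\omega):\ n\le t<n+1,\ \xi_t^{r-1}>\Gamma_0I_n^{p_0}\},\qquad\xi':=\xi\one_{B^c}.
\]
The two states agree at time $n$, and $I_{n+t}\vee I'_{n+t}\le1\wedge I_ne^{\gamma t}\le I_n^{p_0}e^{\lambda t/2}$. Lemma \ref{lem:stab}, with $A=2/\alpha$ and $T=t+A$, gives
\[
|I'_{n+t}-I_{n+t}|\le CI_n^{p_0}e^{\lambda t/2+C\sqrt t}\int_n^\infty(\beta'_s-\beta_s)\,\d s .
\]
By \eqref{eq:comp}, the last integral has the same conditional mean given $\F_n$ as $\hb\int\one_B\xi_t\,\d t$. Hence
\[
0\le\mathcal J(\xi')-\mathcal J(\xi)\le e^{-\lambda n}\big(C-ke^{-\lambda}\Gamma_0\big)\,\E\Big[I_n^{p_0}\int\one_B\,\xi_t\,\d t\Big],
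\]
where $C$ depends neither on $n$ nor on $\Gamma_0$. For large $\Gamma_0$, the set $B$ is therefore null for every $n$. It remains to note that $I_n\le e^\alpha I_t$ on $[n,n+1]$.
\end{proof}

Since the probability space is arbitrary, the proposition also applies to optimal controls in the weak formulation. From now on, $\xi$ is a responsive policy.

\section{The Epidemic near the Herd Immunity Threshold}\label{sec:threshold}

\subsection{Preliminary Estimates}

The first lemma implies that a responsive policy spends a bounded total effort on average, however long the epidemic lasts.

\begin{lemma}\label{lem:occ}
The following bounds depend on the policy only through $(\Gamma,p)$.
\begin{itemize}
\item[(i)] For $r>0$, every finite stopping time $\tau$ and every starting point in $\cO$, one has $\E[\int_\tau^\infty I_t^r\,\d t\,|\,\F_\tau]\le C_r$.
\item[(ii)] Starting from $q_0$, the variable $\Upsilon:=\int_0^\infty I_t^p\varsigma(\beta_t)^{-2}\d t$ satisfies $\E[\Upsilon^n]\le C_n$ for all $n\ge1$.
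\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $F=y^re^{g(z)}$ with $g(z)=r\xs z/\vartheta-\eps(z-\hb)^2$. Then
\[
\frac{\cL^\xi F}{F}=rz(x-\xs)+\Big[2\eps\vartheta(z-\hb)^2+\frac{\varsigma^2}{2}\big(g'^2-2\eps\big)\Big]-\vartheta\hb\xi g'.
\]
For small $\eps$, the bracket is strictly positive on $[0,\gamma]$. Thus there is $x_1\in(0,\xs)$ such that
\[
\cL^\xi F\ge2cy^r-Cy^{r+p}\ge cy^r-C'y\qquad\text{if }x\ge x_1\text{ and }\xi\le\Gamma y^p .
\]
Since $F$ is bounded and $\int I\le1/\alpha$, It\^o's formula bounds the part of the integral before $S$ reaches $x_1$. For $x\le x_1$, take instead $F=y^{r'}e^{r'x_1z/\vartheta}$ with a small $r'\in(0,r]$. Then
\begin{equation}\label{eq:super}
\cL^\xi F\le\big(r'\hb(x_1-\xs)+Cr'^2\big)F\le-cF ,
\end{equation}
which bounds the remaining part.

(ii) Let $U(z)=z^{-2n}+(\gamma-z)^{-2n}$. Direct computation gives $\cL^\xi U\le CU$ for all $\xi\in[0,1]$, and $\cL^\xi U\le C-(1+\gamma)U$ for $\xi\le1/2$. If $\xi>1/2$, then $y\ge(2\Gamma)^{-1/p}$. Hence, for large $A$, the function $F=y^pe^{A(x+y)}U(z)$ satisfies $\cL^\xi F\le Cy^p-F$. Localization and (i) yield $\E\int_0^\infty I^p\varsigma(\beta)^{-2n}\d t\le C$. Iterating (i) gives $\E[(\int_0^\infty I^p\,\d t)^j]\le j!\,C_p^j$. Finally,
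\[
\Upsilon^{n/2}\le\Big(\int_0^\infty I^p\varsigma(\beta)^{-2n}\d t\Big)^{1/2}\Big(\int_0^\infty I^p\,\d t\Big)^{(n-1)/2}
\]
by H\"older's inequality, and the Cauchy--Schwarz inequality concludes.
\end{proof}

Given a finite stopping time $\tau$, let $\beta^0$ start from $\beta_\tau$ and be driven by $W_{\tau+\cdot}-W_\tau$. Put
\[
X_t:=\int_0^t(\xs\beta^0_s-\alpha)\,\d s,\qquad\Xi_t:=\int_0^t(\beta^0_s-\beta_{\tau+s})S_{\tau+s}\,\d s .
\]
The properties of $X$ that we need are in Lemma \ref{lem:X}. The process $\Xi$ is nondecreasing, and by \eqref{eq:comp} and Lemma \ref{lem:occ}(i),
\begin{equation}\label{eq:dec}
\log\frac{I_{\tau+t}}{I_\tau}=X_t+\int_0^t\beta^0_s(S_{\tau+s}-\xs)\,\d s-\Xi_t,\qquad\E[\Xi_\infty\,|\,\F_\tau]\le C.
\end{equation}
Since $X_t/t\to0$ by Lemma \ref{lem:X}(ii), and $I\le1$, we obtain
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}t^{-1}\log I_t=\hb(S_\infty-\xs)\le0\quad\text{a.s.}
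\end{equation}
On $\{S_\tau<\xs\}$, put $\delta:=\hb(\xs-S_\tau)$. There $\log(I_{\tau+t}/I_\tau)\le(S_\tau/\xs)X_t-\delta t$, so Lemma \ref{lem:X}(ii) gives
\begin{equation}\label{eq:sub}
\P\big(\log(I_{\tau+t}/I_\tau)\ge a-\delta t/2\text{ for some }t\ge0\,\big|\,\F_\tau\big)\le Ce^{-c\delta a},\qquad a>0.
\end{equation}

We shall also use the \emph{reversed epidemic} $\check Q=(\check S,\check I,\beta^0)$, defined by
\begin{equation}\label{eq:rev}
\d\check S_t=\beta^0_t\check S_t\check I_t\,\d t,\qquad\d\check I_t=(\alpha-\beta^0_t\check S_t)\check I_t\,\d t .
\end{equation}
It lives on $\widetilde\cO:=(0,\infty)^2\times(0,\gamma)$, and it does not explode because $\d(\check S+\check I)=\alpha\check I\,\d t$. It satisfies the identity in \eqref{eq:dec} with $\Xi=0$ and with the opposite sign on the right-hand side.

The next lemma describes how prevalence comes back from a very low level. In it, $(S,I)$ denotes either the controlled epidemic observed from a finite stopping time on, with probabilities conditional on the past (upper sign), or the reversed epidemic (lower sign). We write $\rho_a:=\inf\{t\ge0:I_t\ge e^{-a}\}$.

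\begin{lemma}\label{lem:climb}
The following holds uniformly in the initial transmission rate and in the past.
\begin{itemize}
\item[(i)] Let $m=\ell\theta(S_0)$, $r=-\ell^{-1}\log I_0$ and $d=\ell^{1/3}$, with $(m,r)$ in a compact subset of $\R\times(0,\infty)$, and fix $U>0$. For large $\ell$, $|S_t-\xs|\le d^{-5/2}$ on $[0,\rho_d\wedge U\ell^2]$. As $\ell\to\infty$, the process $(-\ell^{-1}\log I_{\ell^2s\wedge\rho_d})_{s\le U}$ and the time $(\rho_d/\ell^2)\wedge U$ are approximated in law, uniformly in $(m,r)$, by
\[
r\mp\tfrac12vms+\sqrt v\,B_s
\]
stopped at zero, and by its hitting time of zero truncated at $U$. Here $B$ is a standard Brownian motion.
\item[(ii)] For each $\eps>0$ there are $M=M(\eps)$ and $a_0=a_0(\eps)$ with the following property. If $a_0\le a\le d$, $I_0\ge e^{-d}$ and $|S_0-\xs|\le d^{-5/2}$, then with probability at least $1-\eps$,
\begin{equation}\label{eq:good}
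\rho_a\le Md^2,\qquad\int_0^{\rho_a}I_t\,\d t\le e^{-a/2},\qquad\int_0^{\rho_a}|S_t-\xs|\,\d t\le Md^{-1/2}+e^{-a/2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Up to time $\rho_d\wedge U\ell^2$ we have $|\log(S_t/S_0)|\le\gamma U\ell^2e^{-d}$. This proves the first claim. It also shows that the integral in \eqref{eq:dec} equals $vmt/(2\ell)+O(|X_t|/\ell)+o(1)$. Moreover, $\Xi_\infty/\ell\to0$ in mean. We conclude by Lemma \ref{lem:X}(i) and the almost sure continuity of Brownian hitting times with respect to the path and the level.

(ii) Let $b_j=2^ja$, and let $J$ be the largest index with $b_J\le d$, so that $\rho_{b_{J+1}}=0$. For $j=J,J-1,\dots,0$, call $[\rho_{b_{j+1}},\rho_{b_j}]$ stage $j$. We say that it succeeds if it lasts at most
\[
t_j:=b_j^3\wedge\tfrac12Mb_jd .
\]
Note that $\sum_jt_j\le Md^2$. Suppose that all stages before stage $j$ have succeeded. As long as stage $j$ is in progress and has lasted at most $t_j$, we have, for large $a_0$,
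\begin{equation}\label{eq:stage}
\int_0^tI_s\,\d s\le\sum_{i\ge j}b_i^3e^{-b_i}\le e^{-3b_j/4},\qquad|S_t-\xs|\le d^{-5/2}+Ce^{-3b_j/4}.
\end{equation}
Apply \eqref{eq:dec} at the start of the stage. By \eqref{eq:stage}, the integral term is at most $1$ in absolute value, if $a_0$ is large in terms of $M$. A failure therefore requires $\Xi_\infty>b_j$ or $\max_{t\le t_j}(\pm X_t)<3b_j$. By Lemma \ref{lem:X}(iii), its conditional probability is at most
\[
C/b_j+Cb_j/\sqrt{t_j}\le Cb_j^{-1/2}+C\sqrt{b_j/(Md)} .
\]
The sum over $j$ is at most $C(a_0^{-1/2}+M^{-1/2})$. Choose $M$, and then $a_0$, to make this smaller than $\eps$. If all stages succeed, \eqref{eq:good} follows from \eqref{eq:stage}.
\end{proof}

\subsection{The Case of No Restrictions}

Let $\E^0_q$ and $\check\E_q$ refer to the uncontrolled and to the reversed epidemic started at $q$. In the coordinates $(\log S,\log I)$, the vector field $(-\beta I,\beta S-\alpha)$ has zero divergence. Thus, for each path of $\beta$, the flow of \eqref{eq:SI} is a bijection of $(0,\infty)^2$ which preserves $\d x\,\d y/(xy)$. Its inverse is the flow of \eqref{eq:rev} driven by the reversed path. Put
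\[
\nu(\d q):=\frac{\d x}{x}\,\frac{\d y}{y}\,\mu(z)\,\d z\quad\text{on }\widetilde\cO .
\]
Since $\beta^0$ is reversible, for every measurable path functional $\Psi\ge0$,
\begin{equation}\label{eq:dual}
\int\E^0_q\big[\Psi((Q_s)_{s\le t})\big]\,\nu(\d q)=\int\check\E_{q}\big[\Psi((\check Q_{t-s})_{s\le t})\big]\,\nu(\d q).
\end{equation}

Fix $q=(x,y,z)\in\cO$. By Lemma \ref{lem:smooth}, the uncontrolled state at time $3$ has a bounded continuous density $\varrho_q$ with respect to $\nu$. It vanishes at $q'=(x',y',z')$ if $y'\le e^{-3\alpha}y$ or $x'+y'\ge1$. Define
\[
G(q'):=\check\E_{q'}\int_0^\infty\varrho_q(\check Q_t)\,\d t,\qquad G_\ell(q'):=\check\E_{q'}\int_0^{\tau_\ell}\varrho_q(\check Q_t)\,\d t,
\]
where $\tau_\ell$ now refers to $\check I$. If $e^{-3\alpha}y>e^{-\ell}$, the Markov property and \eqref{eq:dual} give
\begin{equation}\label{eq:green}
\E^0_q\int_3^{\tau_\ell}F(Q_t)\,\d t=\int F\,G_\ell\,\d\nu,\qquad F\ge0 .
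\end{equation}
In the definition of $G$ and $G_\ell$ we allow $z'\in[0,\gamma]$. Paths depend continuously on the initial point, locally uniformly in probability. By \eqref{eq:mom} and Fatou's lemma, $\beta^0$ enters $(0,\gamma)$ immediately.

\begin{lemma}\label{lem:green}
There is $n_1\ge1$ such that the following holds for every $q\in\cO$.
\begin{itemize}
\item[(i)] $G\le C(xy)^{-n_1}$. On $(0,\infty)^2\times[0,\gamma]$, $G$ is continuous and $G_\ell\uparrow G$ locally uniformly.
\item[(ii)] There is $g(q)\ge0$ such that $G_{d_j^3}(q_j)\to g(q)$ for every sequence $q_j=(x_j,e^{-d_j},z_j)$ with $d_j\to\infty$ and $|x_j-\xs|\le d_j^{-5/2}$.
\item[(iii)] If $x>\xs$, then $g(q)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Proof of (i).} Since $\int\check I\,\one_{\{\check S+\check I<1\}}\d t\le1/\alpha$, we have $G\le\alpha^{-1}\sup(\varrho_q/y')$. The bound follows from Lemma \ref{lem:smooth}. By the same lemma, the semigroup $\check P_t$ of $\check Q$ is strong Feller on $\widetilde\cO$. Hence $\check P_{2t}G=\check P_t(\check P_tG)$ is continuous up to $z'=0$ and $z'=\gamma$. So is $G$, because $|G-\check P_{2t}G|\le2t\|\varrho_q\|_\infty$. Next,
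\[
G_\ell(q')=\int_0^\infty\check\E_{q'}\Big[\varrho_q(\check Q_t);\ \min_{[0,t]}\check I>e^{-\ell}\Big]\d t
\]
is lower semicontinuous by Fatou's lemma, and increases to $G$. Dini's theorem applies.

\smallskip
Below, $\delta_0>0$ is small, with $\xs\pm2\delta_0\in(0,1)$, and
\[
\mathcal K_a:=\{q':\ |x'-\xs|\le\delta_0,\ |\log y'+a|\le1,\ z'\in[0,\gamma]\}.
\]
We take $a$ so large that $\varrho_q=0$ on $\{y'\le e^{1-a}\}$. Then $G(\check Q)$ is a bounded martingale as long as $\check I\le e^{1-a}$.

\smallskip
\emph{Proof of (ii) - Step 1.} Let $\omega(b)$ be the supremum of $|G(x',y',z')-G(x'',y'',z')|$ over
\[
e^{-b}\le y'\le e^{-b/2},\qquad|x'-\xs|\vee|x''-\xs|\vee|\log(y'/y'')|\le e^{-b/5},\qquad z'\in(0,\gamma).
\]
We claim that $\omega(b)\to0$ as $b\to\infty$. Given $\eps$, take $M$ and $a_0$ from Lemma \ref{lem:climb}(ii). Define $A$ by $2\gamma\sqrt{AM}=1/10$, and fix a large $a\ge a_0$ with $(1+e)e^{-a/2}\le A$.

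Drive the two reversed epidemics $\check Q',\check Q''$ by the same $\beta^0$. Stop them at the earliest of the time $\rho_a$ of $\check Q'$, the time $Mb^2$, and the first time when $|\log(\check I'/\check I'')|=1$. Suppose that \eqref{eq:good} holds for $\check Q'$ with $d=b$. Until the stopping time, we then have $\int(\check I'+\check I'')\le(1+e)e^{-a/2}$, and $\check S',\check S''$ stay within $\delta_0$ of $\xs$. By Lemma \ref{lem:stab} with $T=Mb^2$, the logarithmic distance between the two solutions is $O(b\,e^{b/10-b/5})$. For large $b$, the stopping time is therefore $\rho_a$, and the two stopped states lie in $\mathcal K_a$ at distance $o(1)$. Optional stopping and the uniform continuity of $G$ on $\mathcal K_a$ give $\limsup_b\omega(b)\le\eps\|G\|_\infty$. The claim follows.

\smallskip
\emph{Proof of (ii) - Step 2.} We construct a renewal sequence for $\check X:=-X$. Let $\zeta_0$ be the first visit of $\beta^0$ to $\hb$. Let $\zeta_{k+1}$ be its first visit to $\hb$ from the moment, after $\zeta_k$, at which $\check X$ first reaches $\check X_{\zeta_k}+1$. These times are finite by recurrence and Lemma \ref{lem:X}(iii).

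The process $\check X$ increases when $\beta^0<\hb$ and decreases when $\beta^0>\hb$. In particular it is monotone on $[0,\zeta_0]$, so \eqref{eq:XM} and monotone convergence give $\E|\check X_{\zeta_0}|\le\gamma\xs/\vartheta$ for every starting point. When $\check X$ first reaches a higher level we have $\beta^0\le\hb$, so it keeps increasing until the next visit to $\hb$. Consequently, the increments $H_k:=\check X_{\zeta_k}-\check X_{\zeta_{k-1}}$ are i.i.d., independent of $\check X_{\zeta_0}$, at least $1$, and integrable.

Their law is not arithmetic. Indeed, given $s>1$, choose a path from $\hb$ which stays below $\hb$ until $\check X=s$, and then moves above $\hb$. Along all uniformly close paths, the increment is close to $s$. So $s$ belongs to the support of $H_1$.

For $L>0$, let $\zeta(L)$ be the first $\zeta_k$ with $\check X_{\zeta_k}>L$, and put $O_L:=\check X_{\zeta(L)}-L$. By construction,
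\begin{equation}\label{eq:max}
\max_{[0,\zeta(L)]}\check X=L+O_L .
\end{equation}
By the renewal theorem \cite[Chapter XI]{Feller}, $O_L$ converges in law as $L\to\infty$ to a variable $O$ with density $\P(H_1>\cdot)/\E[H_1]$. The delays $\check X_{\zeta_0}$ are tight, so this holds along any sequence of starting points.

\smallskip
\emph{Proof of (ii) - Step 3.} Start $\check Q$ at $q_j$. Fix $\eps$ and a large $b\ge2a_0(\eps)$, and put $L=d_j-b$. Suppose that $O_L\le b/4$, and that \eqref{eq:good} holds with $a=b/2$ and $d=d_j$. For large $j$ we then have
\[
|\check S_t-\xs|\le e^{-b/5},\qquad|\log\check I_t+d_j-\check X_t|\le e^{-b/5},\qquad t\le\rho_{b/2}.
\]
Thus $\check X_{\rho_{b/2}}\ge L+b/2-1$, and $\zeta(L)<\rho_{b/2}$ by \eqref{eq:max}. It follows that $G(\check Q_{\zeta(L)})$ is within $\omega(b)$ of $G(\xs,e^{O_L-b},\hb)$. Set $g_b:=\E[G(\xs,e^{(O\wedge\frac b4)-b},\hb)]$. Optional stopping at $\zeta(L)\wedge\rho_{b/2}$ yields
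\[
\limsup_j|G(q_j)-g_b|\le\omega(b)+\|G\|_\infty\big(\eps+\P(O\ge b/4)\big).
\]
Let $b\to\infty$ and then $\eps\downarrow0$. We find that $G(q_j)$ and $g_b$ converge to a common limit $g(q)$, which does not depend on the sequence.

Finally, let $\ell=d_j^3$ and fix a large $a\ge a_0(\eps)$. On the event \eqref{eq:good}, the speed of $\log\check I$ is at most $\gamma$ up to $\rho_a\le Md_j^2$. Hence $\rho_a<\tau_\ell$ and $\check Q_{\rho_a}\in\mathcal K_a$ for large $j$. By the strong Markov property,
\[
0\le(G-G_\ell)(q_j)\le\eps\|G\|_\infty+\sup_{\mathcal K_a}(G-G_\ell),
\]
and (i) completes the proof of (ii).

\smallskip
\emph{Proof of (iii).} Since $\beta^0$ has full support, $S_3>\xs$ with positive probability. Choose $\bar q=(\bar x,\bar y,\bar z)$ with $\bar x>\xs$ and $\varrho_q(\bar q)>0$. We may decrease $\delta_0$ so that $\xs+2\delta_0<\bar x$, and so that the solution of \eqref{eq:SI} from $(\bar x,\bar y)$ with $\beta\equiv\hb$ has $I\ge\bar y/2$ until $S=\xs-2\delta_0$. By switching to $\beta\equiv0$ at a suitable time, this solution can be steered to any $(x',y')$ with $|x'-\xs|<2\delta_0$ and $y'<\bar y/2$.

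Reverse this step function in time, and approximate it in $L^1$ by continuous paths in $(0,\gamma)$ from $z'$ to $\bar z$. Full support shows that $\check Q$, started at $(x',y',z')$, visits the open set $\{\varrho_q>0\}$ with positive probability. So $G(x',y',z')>0$ for $z'\in(0,\gamma)$. Since $G\ge\check P_tG$, the same holds for $z'\in\{0,\gamma\}$. Lemma \ref{lem:climb}(ii) with $\eps=1/2$ now gives $g(q)\ge\frac12\min_{\mathcal K_a}G>0$ for a large $a$.
\end{proof}

We introduce
\[
\psi(m):=\frac{m}{e^m-1}\quad(\psi(0):=1),\qquad w(q):=x+y-\xs .
\]
Fix a nonnegative $f\in C^1_c(\R)$, and choose $K$ such that $f(\ell\theta(x))=0$ whenever $|x-\xs|\ge K/\ell$. Set $\phi_\ell(q):=\ell^2\,\E^0_q[f(m_\ell)]$.

\begin{proposition}\label{prop:free}
Let $h(q):=v^2g(q)/(4\alpha)$ and $n:=4n_1$.
\begin{itemize}
\item[(i)] For every $q\in\cO$, $\phi_\ell(q)\to h(q)\int_\R f\psi\,\d m$ as $\ell\to\infty$.
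\item[(ii)] There is $\ell_0$ such that $\phi_\ell(q)\le Cw(q)^{-n}$ whenever $\ell\ge\ell_0$ and $w(q)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. We use the coordinates
\[
m=\ell\theta(x'),\qquad r=-\frac1\ell\Big(\log y'+\frac{\xs z'}{\vartheta}\Big),\qquad\text{in which}\quad\nu(\d q')=\frac{v}{2\hb x'}\,\d m\,\d r\,\mu(z')\,\d z'.
\]
The function $F_\ell(q'):=f(m)\chi(r)$ satisfies
\[
\ell^2\cL^0F_\ell=\frac{f(m)}2\Big(\Sigma(z')\chi''(r)-\frac{z'}{\hb}\,vm\,\chi'(r)\Big)+O(\ell^3e^{-\ell/2}).
\]
On $\{y'>e^{-\ell}\}$, the left-hand side vanishes unless $m\in\operatorname{supp}f$ and $1/2\le r\le1$. If $\ell$ is large and $y\ge e^{-\ell/4}$, then $F_\ell(Q_3)=0$ and $F_\ell(Q_{\tau_\ell})=f(m_\ell)$. Dynkin's formula and \eqref{eq:green} give the absolutely convergent representation
\begin{equation}\label{eq:dynkin}
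\phi_\ell(q)=\int_{\{y'>e^{-\ell}\}}\ell^2\cL^0F_\ell\cdot G_\ell\,\d\nu .
\end{equation}

Keep $(m,r,z')$ fixed, with $m\ne0$ and $0<r<1$, and put $d=\ell^{1/3}$. For large $\ell$ we have $G_\ell(q')=\check\E_{q'}[G_\ell(\check Q_{\rho_d});\rho_d<\tau_\ell]$. By Lemmas \ref{lem:climb}(i) and \ref{lem:green}(ii), this converges to $g(q)P(m,r)$, where
\[
P(m,r):=\frac{e^{-mr}-e^{-m}}{1-e^{-m}}
\]
is the probability that $r+\frac12vms+\sqrt vB_s$ hits $0$ before $1$. Since $\partial_rP+mP=-\psi(m)$, an integration by parts gives $\int_0^1(\chi''-m\chi')P\,\d r=\psi(m)$. Dominated convergence in \eqref{eq:dynkin} proves (i).

(ii) We first show that $\phi_\ell(q)\le Cy^{-n_1}$ on $\cO$ for all large $\ell$. If $x\le\xs/2$, then $\phi_\ell(q)=0$. If $y<e^{-\ell/4}$, we use $\phi_\ell\le C\ell^2$. In the remaining case we use \eqref{eq:dynkin} and Lemma \ref{lem:green}(i).

For $\eps\le1$, let $\bar\phi(\eps):=\sup\{\phi_\ell(q):w(q)\ge\eps\}$. We claim that
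\begin{equation}\label{eq:rec}
\bar\phi(\eps)\le C\eps^{-n}+C\eps\,\bar\phi(\eps/2).
\end{equation}
If $\eps\le2(K+1)/\ell$, this follows from $\phi_\ell\le C\ell^2$. Otherwise, start with $w(q)\ge\eps$, and let $\rho$ be the first time at which $I\ge\eps^4$ or $w(Q)\le\eps/2$. It is finite by \eqref{eq:rate}. On $\{\tau_\ell\le\rho\}$ we have $S_{\tau_\ell}-\xs\ge\eps/2-e^{-\ell}\ge K/\ell$, so that $f(m_\ell)=0$. Hence $\phi_\ell(q)\le\E^0_q[\phi_\ell(Q_\rho)]$. If $I_\rho\ge\eps^4$, then $\phi_\ell(Q_\rho)\le C\eps^{-n}$. If not, then $w(Q_\rho)=\eps/2$ and
\[
\frac\eps2\le\alpha\int_0^\rho I_t\,\d t\le\alpha\eps^2\int_0^\infty I_t^{1/2}\,\d t ,
\]
which has probability at most $C\eps$ by Lemma \ref{lem:occ}(i). This proves \eqref{eq:rec}.

Choose $\eps_0$ with $C2^n\eps_0\le1/2$. The supremum of $\eps^n\bar\phi(\eps)$ over $\eps\le\eps_0$ is finite, and by \eqref{eq:rec} it is at most $C$ plus half of itself. Since $\bar\phi$ is nonincreasing, (ii) follows.
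\end{proof}

\subsection{The Case of a Responsive Policy}

\begin{proposition}\label{prop:vague}
For every responsive policy there is $\kappa\in(0,\infty)$ such that the measures $\ell^2\,\P(m_\ell\in\cdot)$ converge vaguely on $\R$ to $\kappa\psi(m)\,\d m$ as $\ell\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We remove the control by a change of measure. Let
\[
u_t:=\frac{\vartheta\hb\xi_t}{\varsigma(\beta_t)},\qquad Z_t:=\exp\Big(\int_0^tu\,\d W-\frac12\int_0^tu^2\,\d s\Big).
\]
Then $\int_0^\infty u^2\,\d t\le C\Upsilon<\infty$, so $Z_\infty>0$. Let $\rho$ be the first time at which $\int_0^tu^2\,\d s=A$. Under $Z_\rho\cdot\P$, the state is driven by the policy $\xi\one_{\{t>\rho\}}$, which is responsive with the same $(\Gamma,p)$. Lemma \ref{lem:occ}(ii) gives $\E[Z_\rho;\rho<\infty]\le C/A$. Letting $A\to\infty$, we obtain $\E[Z_\infty]=1$. Under $\widetilde\P:=Z_\infty\cdot\P$, the state is the uncontrolled epidemic, driven by the $(\F_t)_t$-Brownian motion $W-\int u\,\d t$.

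\smallskip
\emph{Step 2.} We divide the approach to the threshold into stages. Let $Y:=\ell^2f(m_\ell)$, with $f\not\equiv0$ as above. Fix $k_0\ge1$ with $2^{-k_0}<w(q_0)$, and let $k_\ell$ be the largest $k$ with $2^{-k}\ge(K+1)/\ell$. Define
\[
T_k:=\inf\{t:w(Q_t)\le2^{-k}\}\quad(k_0\le k\le k_\ell),\qquad T_{k_\ell+1}:=T_{k_\ell}\vee\tau_\ell .
\]
These times are finite by \eqref{eq:rate}. On $\{Y>0\}$ we have $|S_{\tau_\ell}-\xs|<K/\ell$. Since $S$ and $w(Q)$ decrease, it follows that
\begin{equation}\label{eq:small}
T_{k_\ell}<\tau_\ell\quad\text{and}\quad I_t\le2^{1-k}\ \text{ for }t\in[T_k,\tau_\ell],\ k\le k_\ell,\qquad\text{on }\{Y>0\}.
\end{equation}
By the strong Markov property and Proposition \ref{prop:free}(ii), for $k\le k_\ell$,
\begin{equation}\label{eq:cond}
\widetilde\E[Y\,|\,\F_{T_k}]=\phi_\ell(Q_{T_k})\one_{\{T_k<\tau_\ell\}}\le C2^{nk}.
\end{equation}
The bound $\widetilde\E[Y|\F_{T_k}]\le C2^{nk}$ also holds for $k=k_\ell+1$, because $Y\le C\ell^2$.

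For $k\le k_\ell$, put $\widetilde\P_k:=(Z_\infty/Z_{T_k})\cdot\P$. Under this measure the policy is switched off at $T_k$. It agrees with $\P$ on $\F_{T_k}$, and it has the same conditional expectations as $\widetilde\P$ given $\F_{T_j}$ for $j\ge k$. For $k_0\le j\le k_\ell$, set $u^j:=u\one_{\{I\le2^{1-j}\}}$ and
\[
\Lambda_j:=\Big|\int_{T_j}^{T_{j+1}}u^j\,\d W\Big|+\int_{T_j}^{T_{j+1}}(u^j)^2\,\d t,\qquad B_j:=\{\Lambda_j>2^{-pj/4}\}\in\F_{T_{j+1}} .
\]
We have $\int(u^j)^2\,\d t\le C2^{-pj}\Upsilon$, and Lemma \ref{lem:occ}(ii) holds under each of $\P$, $\widetilde\P$ and $\widetilde\P_k$. By the Burkholder--Davis--Gundy inequality, $\|\Lambda_j\|_{L^s}\le C_s2^{-pj/2}$ under each of them, for all $s<\infty$. Taking $s$ large, we get
\begin{equation}\label{eq:bad}
\P(B_j)+\widetilde\P(B_j)+\widetilde\P_k(B_j)\le C2^{-(n+1)j}.
\end{equation}

\smallskip
\emph{Step 3.} We prove convergence. Let $\Omega_k:=\bigcap_{j=k}^{k_\ell}B_j^c$, with $\Omega_{k_\ell+1}:=\Omega$, and let $\eps_k:=\sum_{j\ge k}2^{-pj/4}$. By \eqref{eq:small}, $|\log(Z_{T_{k_\ell+1}}/Z_{T_k})|\le\eps_k$ on $\{Y>0\}\cap\Omega_k$. Bayes' formula gives
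\begin{equation}\label{eq:bayes}
e^{-\eps_k}\,\widetilde\E[Y\one_{\Omega_k}|\F_{T_k}]\le\E[Y\one_{\Omega_k}|\F_{T_k}]\le e^{\eps_k}\,\widetilde\E[Y\one_{\Omega_k}|\F_{T_k}].
\end{equation}
The event $\Omega_k^c$ is the union of the events $B_j\cap\Omega_{j+1}$ over $k\le j\le k_\ell$. For each $j$, condition on $\F_{T_{j+1}}$ and use \eqref{eq:cond}, \eqref{eq:bad} and \eqref{eq:bayes}. This yields
\begin{equation}\label{eq:badY}
\E[Y;\Omega_k^c]+\widetilde\E[Y;\Omega_k^c]+\widetilde\E_k[Y;\Omega_k^c]\le C2^{-k}.
\end{equation}
Together with \eqref{eq:bayes}, this shows that
\[
e^{-\eps_k}\,\widetilde\E_k[Y]-C2^{-k}\le\E[Y]\le e^{\eps_k}\,\widetilde\E_k[Y]+C2^{-k}.
\]
Fix $k$ and let $\ell\to\infty$. By \eqref{eq:cond}, Proposition \ref{prop:free}(i) and bounded convergence, $\widetilde\E_k[Y]\to\kappa_k\int f\psi$, where $\kappa_k:=\E[h(Q_{T_k})]<\infty$. Letting $k\to\infty$, we see that $\kappa_k$ has a finite limit $\kappa$, which does not depend on $f$, and that $\E[Y]\to\kappa\int f\psi$.

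\smallskip
\emph{Step 4.} We prove that $\kappa>0$. By \eqref{eq:bayes}, \eqref{eq:badY} and \eqref{eq:cond}, for $A>0$,
\[
Ae^{\eps_k}\,\E[Y]\ge\widetilde\E\big[Y;\Omega_k\cap\{Z_{T_k}\le A\}\big]\ge\phi_\ell(q_0)-C2^{-k}-C2^{nk}\,\widetilde\P(Z_{T_k}>A).
\]
By Assumption \ref{ass} and Lemma \ref{lem:green}(iii), $\phi_\ell(q_0)$ has a positive limit. It suffices to choose first $k$ and then $A$ large.
\end{proof}

\section{The End of the Epidemic}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:SI}--\eqref{eq:beta} with $\sigma>0$ and $x_0>\xs$. Let $\xi$ be responsive; for instance, $\xi\equiv0$ or any optimal policy as in Proposition \ref{prop:opt}. Then there is $\kappa\in(0,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] For every $a\in\R$,
\[
\lim_{\ell\to\infty}\ell^2\,\P\big(\ell\,\theta(S_{\tau_\ell})>a\big)=\kappa\int_a^\infty\frac{m}{e^m-1}\,\d m .
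\]
In particular, $\ell^2\,\P(S_{\tau_\ell}>\xs)\to\kappa\pi^2/6$.
\item[(ii)] Almost surely, $t^{-1}\log I_t\to\hb(S_\infty-\xs)<0$. Moreover,
\[
\lim_{\eps\downarrow0}\eps^{-2}\,\P\big(\theta(S_\infty)\ge-\eps\big)=\frac\kappa2 .
\]
\item[(iii)] One has
\[
\lim_{\eta\downarrow0}\,\limsup_{t\to\infty}\Big|t\,\P(D_\eta>t)-\frac{2\kappa}{v}\Big|=0 .
\]
\item[(iv)] There are $c,C>0$, depending on the policy, such that for all large $t$,
\[
\frac ct\le\E[R_\infty-R_t]=\alpha\int_t^\infty\E[I_s]\,\d s\le\frac Ct .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We take $\kappa$ from Proposition \ref{prop:vague}. Constants may now depend on the policy.

\smallskip
\emph{Proof of (i).} We must exclude a loss of mass at $+\infty$. Let $A\ge1$, let $\ell$ be large, and define $x_A$ by $2\ell\theta(x_A)=A$. On $\{m_{2\ell}\ge A\}$ we have $1>S\ge x_A$ up to time $\tau_{2\ell}$, and in particular $m_\ell\ge0$. On this event, \eqref{eq:dec} with $\tau=\tau_\ell$ and $t=\tau_{2\ell}-\tau_\ell$ gives
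\[
-\ell\ge\frac{x_A}{\xs}X_t+\frac{vA}{4\ell}\,t-\Xi_\infty .
\]
Either $\Xi_\infty\ge\ell/2$, or $-X_t\ge\xs(\ell/2+vAt/(4\ell))$. By Lemma \ref{lem:X}(ii),
\begin{equation}\label{eq:right}
\P(m_{2\ell}\ge A)\le C\big(e^{-cA}+\ell^{-1}\big)\,\P(m_\ell\ge0).
\end{equation}
Put $N(\ell):=\ell^2\,\P(m_\ell\ge0)$. Use \eqref{eq:right} with a large fixed $A$, and Proposition \ref{prop:vague} on $[0,A]$. This gives $N(2\ell)\le C+N(\ell)/2$ for large $\ell$. Since $N$ is locally bounded, it is bounded. Then \eqref{eq:right} yields $\limsup_\ell\ell^2\,\P(m_\ell\ge A)\le Ce^{-cA}$, and (i) follows.

We record a consequence. By (i), $\P(m_\ell\ge-1)\le C\ell^{-2}$ for all $\ell>0$. Since $S$ decreases, $\P(m_\ell\ge-A)\le\P(m_{\ell/A}\ge-1)\le CA^2\ell^{-2}$ for $A\ge1$. Writing $m^-:=\max(-m,0)$, we deduce that
\begin{equation}\label{eq:left}
\E\big[e^{-sm_\ell^-}\big]\le C_s\,\ell^{-2}\qquad\text{for each }s>0.
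\end{equation}

\smallskip
\emph{Proof of (ii).} Fix a large $A$ and put $\ell=A/\eps$. If $\theta(S_\infty)\ge-\eps$, then $m_\ell\ge-A$. Conversely, suppose that $1-A\le m_\ell\le-\sqrt A$, and apply \eqref{eq:sub} at $\tau_\ell$ with $a=\ell/2$. Here $\delta=vm_\ell^-/(2\ell)$. With conditional probability at least $1-Ce^{-c\sqrt A}$, we have $I_{\tau_\ell+t}\le e^{-\ell/2-ct/\ell}$ for all $t$. In that case $S_{\tau_\ell}-S_\infty\le C\ell e^{-\ell/2}$, and so $\theta(S_\infty)\ge-\eps$ when $\eps$ is small. By (i), all limit points of $\eps^{-2}\,\P(\theta(S_\infty)\ge-\eps)$ lie between
\[
\big(1-Ce^{-c\sqrt A}\big)\frac{\kappa}{A^2}\int_{1-A}^{-\sqrt A}\psi\,\d m\qquad\text{and}\qquad\frac{\kappa}{A^2}\int_{-A}^\infty\psi\,\d m .
\]
Both bounds tend to $\kappa/2$ as $A\to\infty$, because $\psi(m)\sim|m|$ at $-\infty$. In particular $\P(S_\infty\ge\xs)=0$, and the first assertion follows from \eqref{eq:rate}.

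\smallskip
\emph{Proof of (iii) - Step 1.} We show that, for some $\ell_0$,
\begin{equation}\label{eq:time}
\P(\tau_\ell>u\ell^2)\le Ce^{-cu}\ell^{-2},\qquad u\ge1,\quad\ell\ge\ell_0 .
\end{equation}
Apply \eqref{eq:dec} at a finite stopping time $\tau$. By Lemma \ref{lem:X}(i), for $\ell\ge\ell_0$ the event
\[
\{X_{\ell^2}\ge3\ell,\ \ X_{2\ell^2}-X_{\ell^2}\le-2\ell,\ \ \Xi_\infty\le\ell\}
\]
has conditional probability at least $c$. On this event, if $S_{\tau+\ell^2}\ge\xs$, then $\log I$ gains at least $2\ell$ on $[\tau,\tau+\ell^2]$. Otherwise it loses at least $2\ell$ on $[\tau+\ell^2,\tau+2\ell^2]$. In either case it cannot stay in $(-\ell,0)$, so $\tau_\ell\le\tau+2\ell^2$. Iterating,
\begin{equation}\label{eq:geom}
\P(\tau_\ell-\tau>u\ell^2\,|\,\F_\tau)\le Ce^{-cu}.
\end{equation}
Next, \eqref{eq:sub} with $a=\ell$ gives $\P(\tau_{2\ell}-\tau_\ell>\ell^2|\F_{\tau_\ell})\le Ce^{-cm_\ell^-}$ if $m_\ell^-\ge8/v$, and this bound is trivial otherwise. Take the geometric mean with \eqref{eq:geom} for $\tau_{2\ell}$, and use \eqref{eq:left}. We obtain
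\[
\P(\tau_{2\ell}-\tau_\ell>u\ell^2)\le Ce^{-cu}\ell^{-2},\qquad u\ge1 .
\]
Let $l_j:=2^{-j}\ell$, and choose $J$ with $l_J\in[\ell_0,2\ell_0)$. If $\tau_\ell>u\ell^2$, then either $\tau_{l_J}>u\ell^2/2$, or $\tau_{2l_j}-\tau_{l_j}>u2^{j-1}l_j^2$ for some $1\le j\le J$. The total probability is at most $Ce^{-cu\ell^2}+C\ell^{-2}\sum_{j\ge1}4^je^{-cu2^j}$, which proves \eqref{eq:time}.

\smallskip
\emph{Proof of (iii) - Step 2.} Let $\mathcal T_m$ be the hitting time of zero by $1-\frac12vms+\sqrt vB_s$, and put $\Pi(m,u):=\P(u<\mathcal T_m<\infty)$. Fix $u,\eps>0$, $A>1$ and $\eta\le e^{-a_0(\eps)}$. We claim that as $\ell\to\infty$, uniformly on $\{1/A\le|m_\ell|\le A\}$,
\begin{equation}\label{eq:return}
(1-\eps)\Pi(m_\ell,u)-o(1)\le\P(D_\eta-\tau_\ell>u\ell^2\,|\,\F_{\tau_\ell})\le\Pi(m_\ell,u)+o(1).
\end{equation}
Count time from $\tau_\ell$, and let $d=\ell^{1/3}$. The conditional probability of $\{U\ell^2<\rho_d<\infty\}$ tends to zero, uniformly, as $\ell\to\infty$ and then $U\to\infty$. For $m_\ell\ge1/A$ this follows from Lemma \ref{lem:climb}(i). For $m_\ell\le-1/A$ it follows from \eqref{eq:sub} with $a=\delta U\ell^2/4$. Using Lemma \ref{lem:climb}(i) again, we get
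\[
\P(u\ell^2<\rho_d<\infty\,|\,\F_{\tau_\ell})=\Pi(m_\ell,u)+o(1).
\]
On $\{\rho_d\le U\ell^2\}$, Lemma \ref{lem:climb}(ii) applies at time $\rho_d$. Taking $a=\log(1/\eta)$ gives the lower bound in \eqref{eq:return}.

For the upper bound, note that a return to the level $\eta$ requires $\rho_d<\infty$. Let $u'<u$ and $\eps'>0$, and suppose that $\rho_d\le u'\ell^2$. Put $a=a_0(\eps')$. With probability at least $1-\eps'$, prevalence reaches $e^{-a}$ within a further time $M(\eps')d^2=o(\ell^2)$. Since $S+I$ decreases, at that moment $S\le\xs-e^{-a}/2$, if $\ell$ is large. By \eqref{eq:sub}, the time remaining until $D_\eta$ is then bounded above in probability, uniformly in $\ell$. So the event $\{\rho_d\le u'\ell^2\}$ contributes at most $\eps'+o(1)$. Letting $\eps'\downarrow0$ and $u'\uparrow u$ proves \eqref{eq:return}.

\smallskip
\emph{Proof of (iii) - Step 3.} Let $E_\ell:=\{\sup_{s\ge\tau_\ell}I_s>e^{-\ell/2}\}$. By \eqref{eq:sub},
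\begin{equation}\label{eq:El}
\P(E_\ell\,|\,\F_{\tau_\ell})\le Ce^{-cm_\ell^-}.
\end{equation}
By \eqref{eq:El} and \eqref{eq:left}, the event $\{m_\ell<-A\}$ contributes at most $Ce^{-cA}$ to $\ell^2\,\P(D_\eta-\tau_\ell>u\ell^2)$ for large $\ell$. By (i), the contributions of $\{m_\ell>A\}$ and $\{|m_\ell|<1/A\}$ also vanish as $\ell\to\infty$ and then $A\to\infty$. Hence, by \eqref{eq:return} and Proposition \ref{prop:vague}, all limit points of $\ell^2\,\P(D_\eta-\tau_\ell>u\ell^2)$ lie between $(1-\eps)\Phi(u)$ and $\Phi(u):=\kappa\int\psi(m)\Pi(m,u)\,\d m$.

The density of $\mathcal T_m$ on $(0,\infty)$ is $(2\pi vs^3)^{-1/2}\exp(-\frac1{2vs}+\frac m2-\frac{vm^2s}8)$. Therefore
\[
\Phi(u)=\kappa\int_u^\infty\frac{e^{-1/(2vs)}}{\sqrt{2\pi vs^3}}\int_\R\frac{m/2}{\sinh(m/2)}\,e^{-vm^2s/8}\,\d m\,\d s .
\]
The inner integral is asymptotic to $\sqrt{8\pi/(vs)}$ as $s\to\infty$, so $u\Phi(u)\to2\kappa/v$ as $u\to\infty$. Now write $t=u\ell^2$ with $u>1$ fixed. Distinguishing whether $\tau_\ell\le\sqrt u\,\ell^2$ or not, and using \eqref{eq:time}, we find
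\[
(1-\eps)u\Phi(u)\le\liminf_{t\to\infty}t\,\P(D_\eta>t)\le\limsup_{t\to\infty}t\,\P(D_\eta>t)\le u\Phi(u-\sqrt u)+Cue^{-c\sqrt u}.
\]
Let $u\to\infty$. For every $\eta\le e^{-a_0(\eps)}$, both limits lie between $(1-\eps)2\kappa/v$ and $2\kappa/v$. This is (iii).

\smallskip
\emph{Proof of (iv).} If $I_s\ge\eta$ for some $s\ge t$, then $R_\infty-R_t\ge\eta$. The lower bound thus follows from (iii) with a small fixed $\eta$. For the upper bound take $\ell=\sqrt t$. Then
\[
\E[R_\infty-R_t]\le\P(\tau_\ell>\ell^2)+\P(E_\ell)+\alpha e^{-\ell/4}\,\E\int_0^\infty I_s^{1/2}\,\d s\le C\ell^{-2},
\]
by \eqref{eq:time}, \eqref{eq:El}, \eqref{eq:left} and Lemma \ref{lem:occ}(i).
\end{proof}

\begin{remark}
The theorem confirms one numerical finding of \cite{FF} and qualifies its interpretation. Let $\mathcal R_t=\beta_t/\alpha$. Since the drift is affine and $\xi_t\le\Gamma I_t^p\to0$, we have $\E[\beta_tS_s]\to\hb\,\E[S_s]$ as $t\to\infty$, for each $s$. Hence
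\[
\lim_{t\to\infty}\E[\mathcal R_tS_t]=\E[S_\infty]/\xs<1 .
\]
So the average effective reproduction number does eventually stay below one. Nevertheless, (iv) gives $\int_0^\infty t\,\E[I_t]\,\d t=\infty$, and (iii) gives $\E[D_\eta]=\infty$ for all small $\eta$. By (ii), $\tau_\ell/\ell$ converges almost surely to $1/(\hb(\xs-S_\infty))$, which has finite mean and infinite variance.
\end{remark}

\begin{remark}
The hypotheses cannot simply be dropped. If $x_0<\xs$, then \eqref{eq:super} with $x_1=x_0$ shows that $\E[I_t]$ decays exponentially under every policy. The same is true under the permanent lockdown $\xi\equiv1$, as one sees from the function $y^re^{rz/\vartheta}$ with small $r>0$. For the classical model with $\beta\equiv\hb$, the three probabilities displayed in the introduction are eventually zero.
\end{remark}

\section{Conclusions}\label{sec:concl}

In the mean-reverting model of \cite{FF}, an epidemic which starts above the herd immunity threshold can stall close to it. Under every responsive policy, and in particular under every optimal policy for the quadratic cost, this produces power laws for early fade-out, small overshoot and late waves. The policy enters these three laws only through the constant $\kappa$.

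Some questions remain open. We have not estimated $\kappa$, so our results do not say how visible these tails are for a given calibration. Part (iv) of Theorem \ref{thm:main} suggests that $\E[I_t]$ is of order $t^{-2}$, but we have proved only the integrated statement. Finally, prevalence is a continuous variable here, and we have not proved the corresponding fade-out law for a population of $N$ individuals.

\appendix

\section{Technical results}\label{sec:app}

\begin{lemma}\label{lem:stab}
Let $(S,I)$ and $(S',I')$ both solve \eqref{eq:SI}, or both solve \eqref{eq:rev}, on $[0,t]$. Suppose that they take values in $(0,1]^2$, and that their rates $\beta,\beta'$ take values in $[0,\gamma]$. Put $\Delta:=|\log(S/S')|+|\log(I/I')|$. If $\int_0^t(I+I')\,\d s\le A$ and $T\ge t\vee A$, then
\[
\Delta_t\le\sqrt{T/A}\;e^{2\gamma\sqrt{AT}}\Big(\Delta_0+2\int_0^t|\beta_s-\beta_s'|\,\d s\Big).
\]
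\end{lemma}

\begin{proof}
Let $a=|\log(S/S')|$, $b=|\log(I/I')|$ and $k=\sqrt{A/T}\le1$. Almost everywhere,
\[
\dot a\le\gamma(I+I')b+|\beta-\beta'|,\qquad\dot b\le\gamma a+|\beta-\beta'| .
\]
Thus $N:=a/k+b$ satisfies $\dot N\le\gamma\big(k+(I+I')/k\big)N+2|\beta-\beta'|/k$. Apply Gronwall's lemma and use $\Delta\le N\le\Delta/k$.
\end{proof}

\begin{lemma}\label{lem:X}
Let $X_t=\int_0^t(\xs\beta^0_s-\alpha)\,\d s$. Uniformly in the initial value of $\beta^0$:
\begin{itemize}
\item[(i)] $(\ell^{-1}X_{\ell^2s})_{s\ge0}$ converges in law to $\sqrt v\,B$ as $\ell\to\infty$;
\item[(ii)] $\P(\sup_t(\pm X_t-\delta t)\ge a)\le Ce^{-c\delta a}$ for $0<\delta\le\alpha$ and $a>0$;
\item[(iii)] $\P(\max_{t\le T}(\pm X_t)<a)\le Ca/\sqrt T$ for $a,T\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:beta},
\begin{equation}\label{eq:XM}
X_t=\mathcal M_t-\frac{\xs}{\vartheta}(\beta^0_t-\beta^0_0),\qquad\mathcal M_t:=\frac{\xs}{\vartheta}\int_0^t\varsigma(\beta^0_s)\,\d W_s .
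\end{equation}
Hence $|X-\mathcal M|\le C_0:=\gamma\xs/\vartheta$. Since $\Sigma$ is Lipschitz, \eqref{eq:comp} gives $|\E_z[\Sigma(\beta^0_t)]-v|\le Ce^{-\vartheta t}$. The function $k(z):=\int_0^\infty(\E_z[\Sigma(\beta_t^0)]-v)\,\d t$ is therefore bounded, and $\langle\mathcal M\rangle_t-vt+k(\beta^0_t)$ is a martingale with bounded increments over unit intervals. Thus $\langle\mathcal M\rangle_t/t\to v$ in $L^2$, uniformly in $z$. The martingale invariance principle \cite[Theorem 7.1.4]{EK} gives (i).

For (ii), apply the maximal inequality to the stochastic exponential of $\pm2\delta\mathcal M/\max\Sigma$.

For (iii), let $\rho$ be the exit time of $\pm\mathcal M$ from $(-\sqrt T,a+C_0)$. By optional stopping, the exit is at the lower end with probability at most $(a+C_0)/\sqrt T$, and
\[
v\,\E[\rho]\le\E[\langle\mathcal M\rangle_\rho]+C\le(a+C_0)\sqrt T+C .
\]
Markov's inequality for $\P(\rho>T)$ concludes the proof.
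\end{proof}

We use the following result of Kusuoka and Stroock \cite[Corollary 3.25]{KS}. Let $V_0,V_1$ be smooth compactly supported vector fields on $\R^3$, and consider the Stratonovich equation with drift $V_0$ and diffusion field $V_1$. Put
\[
\mathcal V(q):=1\wedge\min_{|e|=1}\sum_{V}\langle V(q),e\rangle^2,\qquad V\in\big\{V_1,\ [V_0,V_1],\ [V_0,[V_0,V_1]]\big\}.
\]
For $t>0$ and $\mathcal V(q)>0$, the solution started at $q$ has a density $p_t(q,q')$, which is smooth on $\{\mathcal V>0\}\times\R^3$. For $q$ in a bounded set, it satisfies $p_t(q,q')\le C_t\mathcal V(q)^{-k}$ for some $k$.

\begin{lemma}\label{lem:smooth}
For $t\in(0,1]$ and $k>0$,
\begin{equation}\label{eq:mom}
\sup_{z}\E_z\big[\varsigma(\beta_t^0)^{-k}\big]<\infty .
\end{equation}
There is $n_0$ such that, for every $q\in\cO$, the uncontrolled state at time $3$ has a continuous density $\varrho_q\le C(xy)^{-n_0}$ with respect to $\nu$. The reversed epidemic is strong Feller on $\widetilde\cO$.
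\end{lemma}

\begin{proof}
\emph{Step 1.} Put $H:=\varsigma\cdot(\log\mu)'=2\vartheta(\hb-z)/\varsigma-2\varsigma'$. The formula for $\mu$ shows that
\[
\mu\le Ce^{-c/\varsigma},\qquad|\log\mu|\le C/\varsigma\le C'(1+|H|).
\]
Also, $\mu\,\cL^0(1/\mu)=\frac12(\varsigma^2)''+\vartheta$ is bounded. For $t\in[0,1]$, let $s(t):=\sin^2(\pi t/2)$ and $F(t,z):=\mu(z)^{-s(t)}$. Since $s'=\pi\sqrt{s(1-s)}$,
\[
\frac{(\partial_t+\cL^0)F}{F}=-s'\log\mu+s\,\mu\,\cL^0(1/\mu)-\frac{s(1-s)}2H^2\le C .
\]
Hence $e^{-Ct}F(t,\beta^0_t)$ is a positive supermartingale, and $\E_z[\mu(\beta^0_t)^{-s(t)}]\le e^C$. This proves \eqref{eq:mom}. Taking $t=1$ and using reversibility, we also get, for $\varphi\ge0$,
\begin{equation}\label{eq:ultra}
\int_0^\gamma\E_z[\varphi(\beta^0_1)]\,\d z=\int_0^\gamma\varphi(z)\,\E_z\big[1/\mu(\beta^0_1)\big]\,\mu(z)\,\d z\le C\int_0^\gamma\varphi\,\mu\,\d z .
\end{equation}

\smallskip
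\emph{Step 2.} On bounded time intervals, and for bounded initial data, both $Q$ and $\check Q$ stay in bounded sets. We may therefore cut off their polynomial coefficients. We have $V_1=\varsigma\partial_z$. Modulo $\partial_z$, the field $[V_0,V_1]$ equals $\pm\varsigma xy(\partial_y-\partial_x)$. Modulo these two directions, $[V_0,[V_0,V_1]]$ equals $\pm\alpha\varsigma xy\,\partial_x$. As in \cite[Proposition A.2]{FF}, the determinant of the three fields has absolute value $\alpha x^2y^2\varsigma(z)^3$.

The result quoted above gives the continuity of the densities and, by Scheff\'e's lemma, the strong Feller property. It also gives $p_1(q,\cdot)\le C(xy\varsigma(z))^{-n_0}$ for $q\in\cO$. Since $S_1I_1\ge cxy$, the Markov property and \eqref{eq:mom} show that the law of $Q_2$ is bounded by $C(xy)^{-n_0}$ times Lebesgue measure on $\cO$. It is thus bounded by
\[
C(xy)^{-n_0}\,\frac{\d x'}{x'}\,\frac{\d y'}{y'}\,\d z' .
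\]
During the next unit of time, the flow preserves $\d x'\d y'/(x'y')$ for each path of $\beta^0$, while $\d z'$ evolves into a measure bounded by $C\mu(z')\,\d z'$, by \eqref{eq:ultra}. The law of $Q_3$ is therefore at most $C(xy)^{-n_0}\nu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGKV} \textsc{Afanasyev, V.I., Geiger, J., Kersting, G., Vatutin, V.A.}\ (2005). Criticality for Branching Processes in Random Environment. \emph{Ann.\ Probab.}\ \textbf{33(2)}, pp.\ 645--673.

\bibitem{AL} \textsc{Ariel, G., Louzoun, Y.}\ (2021). Self-Driven Criticality in a Stochastic Epidemic Model. \textbf{arXiv}: 2101.05383.

\bibitem{AEL} \textsc{Artalejo, J.R., Economou, A., Lopez-Herrero, M.J.}\ (2013). Stochastic Epidemic Models with Random Environment: Quasi-Stationarity, Extinction and Final Size. \emph{J.\ Math.\ Biol.}\ \textbf{67}, pp.\ 799--831.

\bibitem{BBR} \textsc{Ballard, P.G., Bean, N.G., Ross, J.V.}\ (2016). The Probability of Epidemic Fade-Out is Non-Monotonic in Transmission Rate for the Markovian SIR Model with Demography. \emph{J.\ Theoret.\ Biol.}\ \textbf{393}, pp.\ 170--178.

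\bibitem{BS} \textsc{Bertoin, J., Savov, M.}\ (2011). Some Applications of Duality for L\'evy Processes in a Half-Line. \emph{Bull.\ Lond.\ Math.\ Soc.}\ \textbf{43(1)}, pp.\ 97--110.

\bibitem{DDK} \textsc{Dereich, S., D\"oring, L., Kyprianou, A.E.}\ (2017). Real Self-Similar Processes Started from the Origin. \emph{Ann.\ Probab.}\ \textbf{45(3)}, pp.\ 1952--2003.

\bibitem{EK} \textsc{Ethier, S.N., Kurtz, T.G.}\ (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

\bibitem{FF} \textsc{Federico, S., Ferrari, G.}\ (2021). Taming the Spread of an Epidemic by Lockdown Policies. \emph{J.\ Math.\ Econom.}\ \textbf{93}, 102453. \textbf{arXiv}: 2007.10870.

\bibitem{FFR} \textsc{Federico, S., Ferrari, G., Rosestolato, M.}\ (2025). Partial Regularity of Semiconvex Viscosity Supersolutions to Fully Nonlinear Elliptic HJB Equations and Applications to Stochastic Control. \textbf{arXiv}: 2501.15285.

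\bibitem{Feller} \textsc{Feller, W.}\ (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II. Second edition. Wiley.

\bibitem{HMSA} \textsc{Hindes, J., Mier-y-Teran-Romero, L., Schwartz, I.B., Assaf, M.}\ (2023). Outbreak-Size Distributions under Fluctuating Rates. \textbf{arXiv}: 2308.13439.

\bibitem{KMK} \textsc{Kermack, W.O., McKendrick, A.G.}\ (1927). A Contribution to the Mathematical Theory of Epidemics. \emph{Proc.\ R.\ Soc.\ Lond.\ A} \textbf{115}, pp.\ 700--721.

\bibitem{Kozlov} \textsc{Kozlov, M.V.}\ (1976). On the Asymptotic Behavior of the Probability of Non-Extinction for Critical Branching Processes in a Random Environment. \emph{Theory Probab.\ Appl.}\ \textbf{21(4)}, pp.\ 791--804.

\bibitem{KS} \textsc{Kusuoka, S., Stroock, D.}\ (1985). Applications of the Malliavin Calculus, Part II. \emph{J.\ Fac.\ Sci.\ Univ.\ Tokyo} \textbf{32}, pp.\ 1--76.

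\bibitem{Nutku} \textsc{Nutku, Y.}\ (1990). Bi-Hamiltonian Structure of the Kermack--McKendrick Model for Epidemics. \emph{J.\ Phys.\ A} \textbf{23}, pp.\ L1145--L1146.

\bibitem{PBDE} \textsc{Parsons, T.L., Bolker, B.M., Dushoff, J., Earn, D.J.D.}\ (2024). The Probability of Epidemic Burnout in the Stochastic SIR Model with Vital Dynamics. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} \textbf{121(5)}, e2313708120.

\bibitem{TBV} \textsc{Tornatore, E., Buccellato, S.M., Vetro, P.}\ (2005). Stability of a Stochastic SIR System. \emph{Physica A} \textbf{354}, pp.\ 111--126.

\bibitem{VBLM} \textsc{Vazquez, F., Bonachela, J.A., L\'opez, C., Mu\~noz, M.A.}\ (2011). Temporal Griffiths Phases. \emph{Phys.\ Rev.\ Lett.}\ \textbf{106}, 235702.

\end{thebibliography}
\end{document}
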